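# Causal Inference without Unconfoundedness via a Shared Covariate Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate representation shared by many studies is normally used to make causal estimates more precise. We show that it can also remove unmeasured confounding. We assume that the mean potential outcomes of every study depend on the covariates through one unknown $r$-dimensional representation, and that selection on gains is polynomial in the propensity score. Selection on the untreated outcome is unrestricted, and no instrument is known.

For smooth models with generic propensity scores, we give a necessary and sufficient condition for the conditional treatment effect of a new study to be identified on every open set. When outcome gradients are in general position, selection must depend on a direction outside the representation, and the number of past confounded studies plus twice the number of past experiments must be at least $r$. Under two density conditions, $r$ confounded studies give an estimator whose error at a random unit is of the order of its prediction error. If the propensity scores of $K$ studies vary separately enough, fitting an $s$-dimensional representation with Lipschitz heads leaves an average squared bias of order $s/K$. This requires no diversity of outcomes and cannot be improved.

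**Keywords:** causal inference, unmeasured confounding, covariate representation, instrumental variables

## 1 Introduction

A platform accumulates many studies of one population. Wu, He and Zheng (2023) propose to exploit this through a low-dimensional representation $\mathbf h$ of the covariates that governs the outcomes of all studies. For observational data they add a second representation $\mathbf g$ that governs the propensity scores. They assume throughout that every study is unconfounded. Yet much of a platform's history consists of treatments that users chose for unrecorded reasons.

Their model contains a remedy. If the potential outcomes depend on the covariates only through $\mathbf h$, any part of $\mathbf g$ outside $\mathbf h$ is an instrument. Two difficulties stand in the way of using it.

**Challenge in locating the instruments:** The excluded variation lies along the level sets of an unknown nonlinear map. It need not correspond to any recorded covariate. A single study cannot locate it, since every constant treatment effect is compatible with some one-dimensional representation.

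**Challenge in learning from a confounded history:** To learn $\mathbf h$ we would like to know the potential outcome regressions of past studies. If those studies are confounded, estimating these regressions requires the instruments that we are trying to find.

We break this circle by a dimension argument. To misstate the effect in a study, a representation must spend part of its capacity on that study's selection mechanism. It cannot do so for many studies at once.

The theory of representation transfer concerns regression functions that the data identify (Tripuraneni et al. 2020, Xu and Tewari 2021, Wang et al. 2025). Swaroop et al. (2026) use learned representations for sample efficiency. Hatt et al. (2022) and Oprescu and Kallus (2024) use them against confounding, but need an experiment or a known instrument for the treatment of interest. Other approaches without known instruments rely on functional form (Escanciano et al. 2016, Pan et al. 2024) or on parallel outcomes of one treatment (Zhou et al. 2024).

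The closest work is on panels with interactive fixed effects. Our equation (1) is such a panel, with covariate values as units, studies as periods and propensity scores as regressors. Linear factors can be removed by quasi-differencing (Holtz-Eakin et al. 1988, Ahn et al. 2013) or least squares (Bai 2009). Freeman and Weidner (2021) allow nonlinear factors, with one common slope and both panel dimensions growing. Deaner et al. (2025) allow heterogeneous effects, but assume unconfoundedness given the factors and observe long pre-treatment histories of the same units. We allow nonlinear factors, effects that vary across studies and units, a fixed number of studies, and unrelated hidden confounders in different studies.

**Our results:** Results (1)–(3) assume a shared representation and polynomial selection on gains.

1. For smooth models with generic propensity scores, Theorem 1 characterizes identification on all open sets. One excluded direction is enough. In general position, one experiment is worth exactly two confounded studies.
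2. Under density conditions, Theorem 2 gives a rate with only $r$ confounded past studies. For parametric classes and a parametric first stage, the error at a random unit is $O_P(\sqrt{\log n/n})$.
3. When propensity scores vary separately across studies, Theorem 3 shows that the average squared bias left by confounding has sharp order $s/K$, whatever the class of representations. Corollary 1 transfers this to a small new study under a diversity condition.
4. Theorem 4 drops the restriction on selection. For bounded outcomes and a conditional independence condition across studies, it recovers the bounds available with known instruments, up to an average squared violation of order $s\log K/K$.

## 2 Problem Setup

**Example 1: (Opt-in features)** A platform launches many optional features, each promoted differently by device, region and entry page. Users who adopt a feature differ from the others in unrecorded motivation. Their mean potential spending depends on a few unknown summaries of their profiles.

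**Example 2: (Digital health programs)** Patients enroll in coaching programs whose reach depends on logistics. Their mean responses depend on a few unknown physiological features of high-dimensional device data.

There are $J=K+1$ independent tasks. Task $0$ is the current one and tasks $1,\dots,K$ are historical. Task $k$ supplies i.i.d. copies of $(X,I,Y)$, where $I\in\{0,1\}$ and $Y=Y(I)$. The law $\mathbb P_{\mathcal X}$ of $X$ is common to all tasks. Write

$$e_k(x)=\mathbb P^{(k)}(I=1\mid X=x),\qquad m_k(x)=\mathbb E^{(k)}[Y\mid X=x],$$

and assume $0<e_k<1$. The conditional average treatment effect (CATE) is $\tau_k(x)=\mathbb E^{(k)}[Y(1)-Y(0)\mid X=x]$.

Let $O\ni0$ be the set of tasks not known to be unconfounded. We call these tasks *confounded*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mathbb P_{\mathcal X})$ norm.

**Assumption 1 (Shared representation).** There is $\mathbf h:\mathcal X\to\mathbb R^r$ such that $\mathbb E^{(k)}[Y(l)\mid X]=\mu^{(k)}_l\circ\mathbf h(X)$ for all $k$ and $l=0,1$.

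**Assumption 2 (Selection on gains).** For a known $D\ge1$,
$$\mathbb E^{(k)}[Y(1)-Y(0)\mid X=x,I=1]=\gamma_k(\mathbf h(x),e_k(x)),$$
where $\gamma_k(z,\cdot)$ is a polynomial of degree less than $D$ and $\gamma_k(z,1)=\mu_1^{(k)}(z)-\mu_0^{(k)}(z)$.

Under unconfoundedness, Assumption 1 is the main assumption of Wu et al. (2023), and Assumption 2 holds with $\gamma_k$ constant in its second argument. We make this choice for $k\notin O$.

In general, $D=1$ says that treated units gain as much on average as all units with the same covariates. Larger $D$ covers polynomial marginal treatment effects (Heckman and Vytlacil 2005, Brinch et al. 2017). The dependence between $I$ and $Y(0)$ is unrestricted.

Put $\varphi(e)=(1,e,\dots,e^D)^\top$. Since $m_k=\mu_0^{(k)}\circ\mathbf h+e_k\gamma_k(\mathbf h,e_k)$, there are *heads* $f_k:\mathbb R^r\to\mathbb R^{D+1}$ with

$$m_k=(f_k\circ\mathbf h)^\top\varphi(e_k),\qquad \tau_k=(f_k\circ\mathbf h)^\top\big(\varphi(1)-\varphi(0)\big).\tag{1}$$

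A *candidate of dimension $s$* is a map $\mathbf h'$ into $\mathbb R^s$ together with heads $f'_0,\dots,f'_K$. It defines $m'_k$ and $\tau'_k$ through (1). It is *exact* if $m'_k=m_k$ for all $k$ and $f_k'\circ\mathbf h'=f_k\circ\mathbf h$ for $k\notin O$. Both conditions concern observable functions.

Every exact candidate is a possible truth. To see this, keep all observed variables. For $k\in O$, choose the unobserved $Y(0)$ of treated units and $Y(1)$ of controls as functions of $X$ so that $\mathbb E^{(k)}[Y(l)\mid X]=(f'_k\circ\mathbf h')^\top\varphi(l)$. This is possible because $0<e_k<1$. Assumption 1 then holds for the candidate. So does Assumption 2, because $\mathbb E[I(Y(1)-Y(0))\mid X]=m_k-\mathbb E[Y(0)\mid X]$.

## 3 Our Algorithm

Fix $s$ and $L\ge4$. A candidate is *admissible* if $\mathbf h'$ is any measurable map into $[0,1]^s$, and each head maps $[0,1]^s$ into the unit ball and is $L$-Lipschitz with respect to the sup norm. Let $\mathcal H$ and $\mathcal F$ be finite classes of such representations and heads, for example nets of neural network classes.

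**Algorithm 1: Two-stage least squares for covariate representation**

1. On one part of the data, compute estimates $\hat e_k:\mathcal X\to[0,1]$.
2. On $n$ other units from each task, minimize over $\mathbf h'\in\mathcal H$ and $f'_k\in\mathcal F$
$$\sum_{k}\sum_{i=1}^n\Big(Y_i^{(k)}-f'_k\circ\mathbf h'(X_i^{(k)})^\top\varphi\big(\hat e_k(X_i^{(k)})\big)\Big)^2 .$$
3. Output $\hat{\mathbf h}$, the heads $\hat f_k$, and $\hat\tau_k=(\hat f_k\circ\hat{\mathbf h})^\top(\varphi(1)-\varphi(0))$.

For $D=1$, this is the multi-task loss of Wu et al. (2023) with the treatment indicator replaced by the estimated propensity score. Like them, we analyze the global minimizer. Its average squared prediction error is at most of order

$$R_n=\alpha^2+\eta^2+\frac{\log|\mathcal H|}{nJ}+\frac{\log|\mathcal F|}{n}.$$

Here $\eta^2=J^{-1}\sum_k\mathbb E\|\hat e_k-e_k\|^2$ is the first-stage error. The approximation error $\alpha^2$ is the minimum of $J^{-1}\sum_k\|f'_k\circ\mathbf h'-f_k\circ\mathbf h\|^2$ over the classes. The question is whether good prediction forces correct causal effects.

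## 4 Theoretical Results

### 4.1 Assumptions

Each theorem uses only the assumptions it names. The first is for identification.

**Assumption 3 (Smooth model).** $\mathcal X\subset\mathbb R^d$ is open and $\mathbb P_{\mathcal X}$ has full support. The map $\mathbf g:\mathcal X\to\mathbb R^{r'}$ is $C^\infty$, its Jacobian has rank $r'$ everywhere, and its first $r$ coordinates are $\mathbf h$. The heads are $C^\infty$. For $k\in O$,
$$e_k=\sigma\big((\ell_k+P_k)\circ\mathbf g\big),$$
where $\sigma$ is the logistic function, $\ell_k$ is $C^\infty$, and $P_k$ is a polynomial of degree at most $N$.

The polynomials express genericity in the sense of Hunt et al. (1992). We fix everything else and make statements for almost every choice of their coefficients. The analyst knows none of $\mathbf g$, $\ell_k$, $P_k$.

Consider the gradients at $z$ of the coordinates of the historical heads $f_1,\dots,f_K$. The *rank of the history*, $\varrho(z)$, is the largest number of linearly independent gradients that can be selected using **at most one from each confounded task**. With $K_c$ confounded and $K_u$ unconfounded historical tasks,
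$$\varrho\le\min(r,K_c+2K_u),$$
with equality in general position.

The remaining assumptions are for estimation.

**Assumption 4 (Boundedness).** $|Y|\le1$ and $|f_k\circ\mathbf h|\le1$ in all tasks.

**Assumption 5 (Densities).** $K\ge r$, and the following conditional laws have Lebesgue densities bounded by $A$:

- the law of $(m_1,\dots,m_r)(X)$ given $(e_1,\dots,e_r)(X)$;
- the law of $e_0(X)$ given $\mathbf h(X)$ and $(e_1,\dots,e_r)(X)$.

The first condition says that the history is diverse. The second says that selection in the current task has some variation of its own.

**Assumption 6 (Separate variation).** There are $\kappa\in(0,1]$ and an integer
$$q\ge\min\Big\{J,\ \frac{16s}{\kappa}\log\frac{16LJ}{\kappa}\Big\}$$
such that, for each $k$ and each set $S$ of fewer than $q$ other tasks,
$$\mathbb E\big[\varphi(e_k(X))\varphi(e_k(X))^\top\,\big|\,\mathbf h(X),(e_j(X))_{j\in S}\big]\succeq\kappa(D+1)\,\mathrm{Id}\quad\text{a.s.}$$

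For $D=1$, this amounts to a lower bound on the conditional variance of $e_k$. It allows discrete covariates and says nothing about outcomes.

It also allows far more tasks than selection variables. Let $G_1,\dots,G_q$ be independent uniform covariates on $[0,1]$, independent of $\mathbf h(X)$, and put $e_k=\frac12+\frac14\cos\big(2\pi\sum_i(k+1)^{i-1}G_i\big)$. Any $q$ of these scores are independent, because Vandermonde determinants are nonzero.

### 4.2 Causal inference with covariate representation

All proofs are in the Supplementary Material. We begin with identification.

**Theorem 1.** *Let Assumptions 1–3 hold, let $s\ge r$, and let $N\ge N_0(r,r',K,D)$. For Lebesgue-almost every $(P_k)_{k\in O}$, the following are equivalent.*

*(a) On every nonempty open $\Omega\subset\mathcal X$, every smooth exact candidate of dimension $s$ has $\tau_0'=\tau_0$.*

*(b) $s=r<r'$, and $\varrho(\mathbf h(x))=r$ on a dense set of $x$.*

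*For these $(P_k)$, under (b), there is no smooth exact candidate of dimension less than $r$.*

*If (b) fails, then for every $(P_k)$ there is a nonempty open $\Omega$ on which $\tau'_0$ can be any constant. One can take $\Omega=\mathcal X$ if $s>r$, if $r'=r$, or if $K_c+2K_u<r$.*

In general position, therefore, the condition is
$$r'\ge r+1\qquad\text{and}\qquad K_c+2K_u\ge r .$$
No experiment is needed. One excluded direction serves all tasks at once, even though the other propensity scores may then determine $e_0$. The dimension $r$ is itself identified, as the smallest one that fits.

Wu et al. (2023) recommend choosing $s$ generously. Theorem 1 shows that, under confounding, one spare dimension destroys point identification. Theorem 3 below bounds the damage.

We turn to rates. The *misfit* of a candidate is $\delta^2=\sum_{k}\|m'_k-m_k\|^2$.

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold, with $s=r$. There is $C=C(r,D,L,A)$ such that every admissible candidate satisfies, for all $t>0$,*
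$$\mathbb P_{\mathcal X}\big(|\tau_0'-\tau_0|>t\big)\le C(\delta^2/t^2)^{1/(2D+1)}.\tag{2}$$
*Consequently, for Algorithm 1 and an independent $X\sim\mathbb P_{\mathcal X}$,*
$$\mathbb P\big(|\hat\tau_0(X)-\tau_0(X)|>t\big)\le C(JR_n/t^2)^{1/(2D+1)}.$$
*The average treatment effect estimate $\int\hat\tau_0\,d\mathbb P_{\mathcal X}$ has mean absolute error at most $C(JR_n)^{1/(2D+1)}$.*

For fixed $K\ge r$, the error at a random unit is thus $O_P(\sqrt{R_n})$. Apart from the first stage, this is the usual least squares rate for randomized data. It is $O_P(\sqrt{\log n/n})$ when $\mathcal H$ and $\mathcal F$ are nets of correctly specified, Lipschitz-parametrized compact classes and $\eta^2=O(\log n/n)$. The constant in (2) depends on neither $d$ nor $\mathcal H$, but is exponential in $r$.

The next result needs no diversity of outcomes and does not require $s=r$.

**Theorem 3.** *Let Assumptions 1, 2, 4 and 6 hold. Every admissible candidate satisfies*
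$$\sum_{k}\|f'_k\circ\mathbf h'-f_k\circ\mathbf h\|^2\le\frac{C}{\kappa}\Big(\delta^2+s\log\frac L\kappa\Big)\tag{3}$$
*with an absolute constant $C$. Consequently, Algorithm 1 satisfies*
$$\frac1J\sum_k\mathbb E\|\hat\tau_k-\tau_k\|^2\le\frac{C_D}{\kappa}\Big(R_n+\frac{s\log(L/\kappa)}{J}\Big).\tag{4}$$

*Conversely, let $D=1$ and let all tasks be confounded. For all $s$, $K$ and $L\ge4$, there are two admissible truths with $r=s$ that satisfy these assumptions with $\kappa=1/42$ and have the same observed law. At every sample size, every estimator has average squared error at least $c\min\{1,s\log L/J\}$ under one of them, where $c>0$ is absolute.*

Inequality (3) says that the *total* squared bias of an exact admissible candidate does not grow with the number of tasks. For fixed $\kappa$, each dimension can conceal the confounding of about $\log L$ studies, and no more.

Now suppose the current task has only $n_0$ units. Run Algorithm 1 on the historical tasks alone and freeze
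$$\hat\Psi=K^{-1/2}(\hat f_k\circ\hat{\mathbf h})_{k=1}^K .$$
Given an independent estimate $\hat e_0$ with values in $[0,1]$, fit $\psi(\hat\Psi(X))^\top\varphi(\hat e_0(X))$ to the current task by least squares. Here $\psi$ ranges over a minimal sup-norm $n_0^{-1/(2+s)}$-net of the $\Lambda$-Lipschitz maps into the unit ball, the sup norm being taken over the range of $\hat\Psi$. Put $\hat\tau_0=(\hat\psi\circ\hat\Psi)^\top(\varphi(1)-\varphi(0))$.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold, and let the historical tasks satisfy Assumption 6. Suppose that $\mathbb E[\varphi(e_0)\varphi(e_0)^\top\mid\mathbf h]\succeq\kappa\,\mathrm{Id}$, and that on the range of $\mathbf h$,*
$$|f_0(z)-f_0(z')|^2\le\frac{\Lambda^2}K\sum_{k=1}^K|f_k(z)-f_k(z')|^2 .$$
*Then, with $R_n$ computed from the historical tasks and $C=C(D,s,L,\Lambda,\kappa)$,*
$$\mathbb E\|\hat\tau_0-\tau_0\|^2\le C\Big(n_0^{-2/(2+s)}+\mathbb E\|\hat e_0-e_0\|^2+R_n+\frac1K\Big).$$

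Finally we drop Assumption 2. Suppose all potential outcomes lie in $[0,1]$. Let $a_0(x)=\mathbb E^{(k)}[Y(1-I)\mid X=x]$ and $a_1(x)=\mathbb E^{(k)}[YI\mid X=x]$. Task $k$ alone confines the pair of mean potential outcomes at $x$ to the box
$$B_k(x)=[a_0,\ a_0+e_k]\times[a_1,\ a_1+1-e_k].$$
An analyst who knew $\mathbf h$ would intersect these boxes over each level set of $\mathbf h$, obtaining the instrumental variable bounds of Manski (1990). A pair $\mu$ satisfies those bounds at $z$ exactly when
$$\Delta_k(\mu,z)=\mathbb E\big[\operatorname{dist}^2(\mu,B_k(X))\mid\mathbf h(X)=z\big]$$
is zero.

**Theorem 4.** *Let Assumption 1 hold with potential outcomes in $[0,1]$, and let $B_0(X),\dots,B_K(X)$ be independent given $\mathbf h(X)$. Let $\mathbf h':\mathcal X\to[0,1]^s$ be measurable, and let $\mu'_k:[0,1]^s\to[0,1]^2$ be $L$-Lipschitz with $\mu'_k\circ\mathbf h'(X)\in B_k(X)$ a.s. Then, for an absolute constant $C$,*
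$$\frac1J\sum_k\mathbb E\,\Delta_k\big(\mu'_k\circ\mathbf h'(X),\mathbf h(X)\big)\le\frac{Cs\log(LJ)}J .$$
*If also $\mathbb P(e_k\le\varepsilon\mid\mathbf h)\ge\pi$ and $\mathbb P(e_k\ge1-\varepsilon\mid\mathbf h)\ge\pi$ a.s. for all $k$, the implied effects satisfy*
$$\frac1J\sum_k\|\tau'_k-\tau_k\|^2\le C\Big(\varepsilon^2+\frac{s\log(LJ)}{\pi J}\Big).$$

## 5 Numerical Illustration

The following values are exact, and no simulation is involved. Take $r=K=D=1$. Let $Z,W_0,W_1$ be independent uniform variables on $[0,1]$ that are unknown functions of $X$. In task $k$, let $U$ be uniform and independent of $X$, let $|\tau_k|\le\frac12$ be constant, and set
$$e_k=\frac{1+2W_k}4,\qquad I=\mathbf 1\{U\le e_k\},\qquad Y(l)=\frac Z4+l\tau_k+\frac{1-2U}4 .$$

The contrast between treated and control means equals $\tau_k+\frac14$ at every $x$. Any consistent estimator of that contrast therefore has asymptotic bias $\frac14$.

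On the other hand, $m_k=Z/4+\tau_ke_k$, so
$$m_0=m_1-\tau_1e_1+\tau_0e_0 .$$
Both effects can be read from this relation among four observable functions, although each task alone is compatible with every constant effect. Assumption 5 holds with $A=4$. This linear case is ordinary quasi-differencing. Theorems 1 and 2 show that the conclusion for $\tau_0$ survives unknown nonlinear heads and heterogeneous effects.

## 6 Conclusion

A shared representation can identify causal effects when every available study is confounded. In smooth generic models we determined how much history this takes, and under explicit conditions we gave rates and the sharp residual bias. The representation acts as an exclusion restriction, so Assumption 1 carries more weight here than when it is used only for precision. Confidence intervals, root-$n$ estimation of the average effect, and efficient computation of the minimizer remain open.

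## References

Ahn, S. C., Lee, Y. H., Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. *J. Econometrics* 174.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Brinch, C., Mogstad, M., Wiswall, M. (2017). Beyond LATE with a discrete instrument. *J. Political Economy* 125.

Deaner, B., Hsiang, C.-W., Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Escanciano, J. C., Jacho-Chávez, D., Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7.

Freeman, H., Weidner, M. (2021). Linear panel regressions with two-way unobserved heterogeneity. arXiv:2109.11911.

Hatt, T., Berrevoets, J., Curth, A., Feuerriegel, S., van der Schaar, M. (2022). Combining observational and randomized data for estimating heterogeneous treatment effects. arXiv:2202.12891.

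Heckman, J., Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Hilbert, D. (1902). Mathematical problems. *Bull. Amer. Math. Soc.* 8.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Holtz-Eakin, D., Newey, W., Rosen, H. (1988). Estimating vector autoregressions with panel data. *Econometrica* 56.

Hunt, B., Sauer, T., Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Oprescu, M., Kallus, N. (2024). Estimating heterogeneous treatment effects by combining weak instruments and observational data. arXiv:2406.06452.

Pan, Z., Wang, Z., Zhang, J., Zhou, Y. (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

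Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.* 66.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.

Sauer, T., Yorke, J., Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Swaroop, M., Bhat, S., Rodriguez, S., Krishnamurti, T., Wilder, B. (2026). Representation learning for sample-efficient CATE estimation by leveraging multiple outcomes. arXiv:2609.06294.

Tripuraneni, N., Jordan, M., Jin, C. (2020). On the theory of transfer learning: the importance of task diversity. arXiv:2006.11650.

Wang, Z., Zhang, C., Vinayak, R. K. (2025). Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847.

Wu, Y., He, J., Zheng, Z. (2023). Causal inference with machine learning-based covariate representation. arXiv:2311.01709.

Xu, Z., Tewari, A. (2021). Representation learning beyond linear prediction functions. arXiv:2105.14989.

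Zhou, Y., Tang, D., Kong, D., Wang, L. (2024). Promises of parallel outcomes. *Biometrika* 111.

## Supplementary Material

Put $b=\sqrt{D+1}$, so that $|\varphi(e)|\le b$ on $[0,1]$ and $|\tau'_k-\tau_k|\le b\,|f'_k\circ\mathbf h'-f_k\circ\mathbf h|$. We use two elementary facts.

- For $0<\varepsilon\le1$, the cube $[0,1]^s$ has a sup-norm $\varepsilon$-net of size at most $\varepsilon^{-s}$.
- If $\mathbb Ee^{S_i}\le1$ for $i=1,\dots,M$, then $\mathbb E\max_iS_i\le\log M$.

## A Supplementary materials for Section 3

**A quick recap of least squares over a finite class**

The following bound is standard.

**Lemma 1.** *Let $|Y|\le1$, and let $\mathcal Q$ be a fixed finite set of tuples $(g_k)$ of functions bounded by $b$. The least squares fit $\hat g\in\mathcal Q$, based on $n$ units per task, satisfies*
$$\mathbb E\sum_k\|\hat g_k-m_k\|^2\le2\min_{g\in\mathcal Q}\sum_k\|g_k-m_k\|^2+C_D\frac{\log|\mathcal Q|}n .$$

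*Proof.* For a unit of task $k$, put $\xi=(Y-g_k(X))^2-(Y-m_k(X))^2$. Then $\mathbb E\xi=\|g_k-m_k\|^2$, $|\xi|\le C_D$ and $\mathbb E\xi^2\le C_D\mathbb E\xi$.

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E\exp\{\lambda(\mathbb E\xi/2-\xi)\}\le1$ for a small $\lambda=\lambda(D)>0$. Summing over the independent units,
$$\mathbb E\max_g\sum(\mathbb E\xi/2-\xi)\le\lambda^{-1}\log|\mathcal Q| .$$
Finally, $\sum\xi$ at $\hat g$ is at most its value at the best fixed $g$. ∎

Apply Lemma 1 conditionally on the first stage, with $g_k=(f'_k\circ\mathbf h')^\top\varphi(\hat e_k)$. Since $|g_k-m'_k|\le C_D|\hat e_k-e_k|$, the misfit $\hat\delta^2$ of Algorithm 1 satisfies
$$\mathbb E\hat\delta^2\le C_DJR_n.\tag{5}$$

## B Supplementary materials for Section 4

**A counting lemma**

Functions of fewer variables have too few Taylor coefficients to imitate a generic function of more variables. This idea goes back to Hilbert's (1902) thirteenth problem. The *$N$-jet* of a map at a point is the list of its derivatives there of orders $0,\dots,N$.

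**Lemma 2.** *Let $s<p$ and $a\ge1$. Fix smooth maps $\Phi:\mathbb R^p\times\mathbb R^a\times\mathbb R^M\to\mathbb R^{s+1}$ and $\ell:\mathbb R^p\to\mathbb R^a$. Call a polynomial map $P:\mathbb R^p\to\mathbb R^a$ of degree at most $N$ special if there are a point $v_0$, a smooth $\mathbb R^s$-valued $u$ near $v_0$, and a smooth $\mathbb R^M$-valued $G$ near $u(v_0)$ such that, with $y=\ell+P$:*

- *$\Phi(v,y(v),G(u(v)))=0$ for all $v$ near $v_0$;*
- *the map $(y,u)\mapsto\Phi(v_0,y,G(u))$ has rank $s+1$ at $(y(v_0),u(v_0))$.*

*For $N\ge N_0(p,s,a,M)$, the special $P$ form a Lebesgue null set.*

*Proof.* Split the $a+s$ coordinates of $(y,u)$ into $\xi\in\mathbb R^{s+1}$ and $\omega\in\mathbb R^{a-1}$ so that the Jacobian with respect to $\xi$ is invertible. There are finitely many splittings.

Differentiate the identity at $v_0$ up to order $N$. Each resulting equation contains one highest derivative of $\xi$, multiplied by this invertible Jacobian. Solving recursively expresses the $N$-jet of $\xi$ at $v_0$ as a smooth function of $v_0$, $\xi(v_0)$, the $N$-jet of $\omega$ at $v_0$, and the $N$-jet of $G$ at $u(v_0)$. This function depends only on $\Phi$ and the splitting. It is defined on the open set where the Jacobian is invertible.

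The same data therefore give the $N$-jet of $y$ at $v_0$. Subtracting that of $\ell$ gives the $N$-jet of $P$, which determines $P$. So the special $P$ lie in finitely many smooth images of open sets of dimension
$$p+s+1+(a-1)\binom{N+p}p+M\binom{N+s}s .$$
Since $s<p$, for large $N$ this is less than the dimension $a\binom{N+p}p$ of the space of all $P$. Such images are null. ∎

**Proof of Theorem 1**

*Sufficiency.* Assume $r<r'$ and that $\varrho\circ\mathbf h=r$ on a dense set. That set is also open. Take a smooth exact candidate of dimension $s\le r$ on some $\Omega$, and suppose that either $s<r$, or $s=r$ and $\tau'_0\ne\tau_0$ somewhere. We show that $P=(P_k)_{k\in O}$ lies in a null set that does not depend on the candidate or on $\Omega$.

Shrink $\Omega$ so that $\varrho\circ\mathbf h=r$ throughout and, when $s=r$, so that $\tau_0'\neq\tau_0$ throughout. Let
$$S(x)=\{k:f'_k\circ\mathbf h'(x)\ne f_k\circ\mathbf h(x)\}\subset O .$$
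Membership of $k$ in $S(x)$ is an open condition on $x$. Hence $S(x)$ equals a fixed set $S$ near any point $x_1$ that maximizes $|S(x)|$. When $s=r$, we have $0\in S$.

Since $\mathbf g$ has full rank, it has a smooth local right inverse $\iota$ through $x_1$. For $v$ near $\mathbf g(x_1)$, put $u(v)=\mathbf h'(\iota(v))$ and $y=(\ell_k+P_k)_{k\in O}$. Let $z(v)$ be the first $r$ coordinates of $v$.

For $k\notin S$ we have
$$f_k(z(v))-f'_k(u(v))=0.\tag{6}$$
Of the $r$ independent gradients that witness $\varrho=r$, at most $|S\setminus\{0\}|$ come from tasks in $S$. Differentiating (6) and using the chain rule, the Jacobian of $(f'_k)_{k\notin S}$ at $u(v)$ has rank at least $r-|S\setminus\{0\}|$.

For $k\in S$, the polynomial $e\mapsto\{f_k(z(v))-f_k'(u(v))\}^\top\varphi(e)$ is nonzero. By exactness it vanishes at $\sigma(y_k(v))$. The multiplicity $j_k(v)\in\{1,\dots,D\}$ of this root is upper semicontinuous in $v$. All these multiplicities are therefore constant near a point $v_0$ that minimizes their sum. Near $v_0$,
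$$\{f_k(z(v))-f'_k(u(v))\}^\top\varphi^{(j_k-1)}\big(\sigma(y_k(v))\big)=0,\tag{7}$$
and the partial derivative of the left side with respect to $y_k$ is nonzero.

Consider the Jacobian of (6)–(7) with respect to $(y,u)$. The rows (7) form an invertible diagonal block in $(y_k)_{k\in S}$, and the rows (6) do not involve $y$. Its rank is therefore at least
$$|S|+r-|S\setminus\{0\}|\ \ge\ s+1 .$$

Select $s+1$ independent rows. They have the form in Lemma 2, with $p=r'$, $a=|O|$ and $G=(f'_k)_k$. The map $\Phi$ is determined by the true heads, $s$, $S$, the $j_k$ and the selected rows, so it belongs to a fixed finite list. Thus $P$ lies in a finite union of null sets. This proves that (b) implies (a), and the claim about dimensions below $r$.

*Necessity.* Fix $t\in\mathbb R$. For $k\in O$, suppose $m_k-te_k$ is a coordinate of the representation, or a smooth function of it. Then the head $(m_k-te_k,\,t,\,0,\dots,0)$ fits task $k$ exactly and gives $\tau'_k\equiv t$. This yields three global constructions, padded with zeros where needed.

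- If $s>r$, append $m_0-te_0$ to $\mathbf h$.
- If $r'=r$, keep $\mathbf h$, since $m_0-te_0$ is a smooth function of it.
- If $K_c+2K_u<r$, use the coordinates $m_k-te_k$ for $k\in O$, and $\mu^{(k)}_0\circ\mathbf h$, $\mu_1^{(k)}\circ\mathbf h$ for $k\notin O$.

It remains to treat the case where $\varrho\circ\mathbf h<r$ on a nonempty open set. Its image under $\mathbf h$ is open. We use the theorem of Rado (1942) in the form of Perfect (1969). For finite sets of vectors $A_1,\dots,A_m$, the largest independent family that takes at most one vector from each set has size
$$\min_{S'\subset\{1,\dots,m\}}\Big(|S'|+\dim\operatorname{span}\bigcup_{i\notin S'}A_i\Big).$$

Use one set for the gradients of each confounded historical task, and a singleton for each gradient of an unconfounded task. Removing a singleton from $S'$ never increases the expression. So at each $z$ in the open image there is $S$ with $0\in S\subset O$ and
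$$|S|+\operatorname{rank}\nabla(f_k)_{k\notin S}(z)\le r .$$

For each $S$ this condition is closed, and there are finitely many $S$. One of them therefore works on a nonempty open set. Near a point of that set where the rank takes its largest value $\rho$, the rank is constant. By the constant rank theorem, $(f_k)_{k\notin S}$ is locally a smooth function of a smooth map $c$ into $\mathbb R^\rho$. The representation
$$\mathbf h'=\big(c\circ\mathbf h,\ (m_k-te_k)_{k\in S}\big)$$
has dimension $\rho+|S|\le r$ and gives an exact candidate with $\tau_0'\equiv t$. ∎

**Proof of Theorem 2**

The argument compares the size of a net with a small-ball probability, as in Sauer et al. (1991). Write $Z=\mathbf h(X)$, and evaluate $m_k$ and $e_k$ at $X$. It suffices to bound the probability that $|f'_0\circ\mathbf h'(X)-f_0(Z)|>t$, for $0<t<2$.

Fix $0<\varepsilon\le t/2$. Outside an event of probability at most $\delta^2/\varepsilon^2$, we have $|m'_k-m_k|\le\varepsilon$ for all $k$. Take an $(\varepsilon/L)$-net of $[0,1]^r$ with at most $(L/\varepsilon)^r$ points. If the error exceeds $t$ and all these residuals are at most $\varepsilon$, the net point $w$ nearest to $\mathbf h'(X)$ satisfies
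$$|f'_k(w)^\top\varphi(e_k)-m_k|\le2b\varepsilon,\qquad k=1,\dots,r,\tag{8}$$
$$|p^\top\varphi(e_0)|\le2b\varepsilon\quad\text{and}\quad|p|\ge t/2,\qquad\text{where }p=f_0'(w)-f_0(Z).\tag{9}$$

Fix $w$. Given $e_1,\dots,e_r$, the event (8) confines $(m_1,\dots,m_r)$ to a cube of side $4b\varepsilon$. It therefore has probability at most $A(4b\varepsilon)^r$. By (1), this event and $p$ are both functions of $(Z,e_1,\dots,e_r)$.

Suppose the set $\{e\in[0,1]:|p^\top\varphi(e)|\le2b\varepsilon\}$ has measure $\lambda>0$. It then contains $D+1$ points at mutual distance at least $\lambda/(D+1)$. Lagrange interpolation at these points gives $|p|\le C_D\,\varepsilon\lambda^{-D}$. If $|p|\ge t/2$, it follows that $\lambda\le C_D(\varepsilon/t)^{1/D}$. By Assumption 5, the probability of (9) given $(Z,e_1,\dots,e_r)$ is at most $C_DA(\varepsilon/t)^{1/D}$.

In the union bound over $w$, the factors $\varepsilon^{-r}$ and $\varepsilon^r$ cancel. Hence
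$$\mathbb P\big(|f'_0\circ\mathbf h'(X)-f_0(Z)|>t\big)\le C(\varepsilon/t)^{1/D}+\delta^2/\varepsilon^2 .$$

Choose $\varepsilon=t(\delta/t)^{2D/(2D+1)}$, or let $\varepsilon\downarrow0$ if $\delta=0$. If this choice exceeds $t/2$, the claimed bound is trivial for large $C$. This proves (2).

The second claim follows from (5) and Jensen's inequality. The third follows by integrating over $t\in(0,2b)$, since $2/(2D+1)<1$. ∎

**Proof of Theorem 3**

We use a small-ball argument in the spirit of Mendelson (2015), applied across tasks at a single unit. Condition on $\mathbf h(X)=z$. For $u\in[0,1]^s$, put $p_k(u)=f'_k(u)-f_k(z)$, so that $|p_k(u)|\le2$. We bound $\sum_k|p_k(u)|^2$ for all $u$ simultaneously.

*Step 1: one point.* Fix $w$ and a nonempty set $T$ of tasks with $p_k(w)\neq0$. Put
$$\xi_k=\frac{(p_k(w)^\top\varphi(e_k))^2}{b^2|p_k(w)|^2}\in[0,1],$$
and let $\bar\xi$ be their average over $T$. Let $m=\min(q,|T|)$.

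By convexity, $e^{-x}\le1-5x/8$ on $[0,1]$. Successive conditioning and Assumption 6 then give $\mathbb E\exp(-\sum_{k\in T'}\xi_k)\le e^{-5\kappa m/8}$ for each $T'\subset T$ of size $m$.

As in Hoeffding (1963), $m\bar\xi$ is the average of these subset sums. Jensen's inequality gives $\mathbb Ee^{-m\bar\xi}\le e^{-5\kappa m/8}$, and Markov's inequality gives
$$\mathbb P(\bar\xi<\kappa/2)\le e^{-\kappa\min(q,|T|)/8}.\tag{10}$$

*Step 2: one scale.* Let $c_j=2^{-j}$ for $0\le j\le j^*$, where $j^*$ is the least index with $c_{j^*}^2\le1/J$. Take a net of radius $\sqrt\kappa\,c_j/(8L)$, with size
$$N_j\le\Big(\frac{8L}{\sqrt\kappa\,c_j}\Big)^s\le\Big(\frac{16LJ}\kappa\Big)^s .$$

For a net point $w$, let $T_j(w)=\{k:c_j/2\le|p_k(w)|\le3c_j\}$. Call $w$ *bad* if this set is nonempty and $\bar\xi<\kappa/2$ on it. Let $M_j$ be the largest $|T_j(w)|$ among bad points, or $0$ if there are none.

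By (10), $\mathbb P(M_j>x)\le N_je^{-\kappa\min(q,x)/8}$. If $q<J$, Assumption 6 gives $JN_je^{-\kappa q/8}\le1$. Integrating over $0\le x\le J$, in either case
$$\mathbb EM_j\le\frac8\kappa(\log N_j+1)+1.\tag{11}$$

Now take any $u$, and let $w$ be its nearest net point. Then $|p_k(u)-p_k(w)|\le\sqrt\kappa\,c_j/8$ for all $k$, so
$$\{k:c_j<|p_k(u)|\le2c_j\}\ \subset\ T_j(w)\ \subset\ T_j^+(u):=\{k:c_j/4<|p_k(u)|\le4c_j\}.$$

If $w$ is not bad, the inequality $x^2\ge y^2/2-(x-y)^2$ yields
$$\sum_{k\in T_j(w)}(p_k(u)^\top\varphi(e_k))^2\ge b^2\kappa c_j^2|T_j(w)|\Big(\frac1{16}-\frac1{64}\Big)\ge\frac{\kappa c_j^2|T_j(w)|}{32}.$$
If $w$ is bad, then $|T_j(w)|\le M_j$. In both cases,
$$c_j^2\,\#\{k:c_j<|p_k(u)|\le2c_j\}\le\frac{32}\kappa\sum_{k\in T_j^+(u)}(p_k(u)^\top\varphi(e_k))^2+c_j^2M_j .$$

*Step 3: all scales.* Each $k$ belongs to at most four of the sets $T_j^+(u)$. The tasks with $|p_k(u)|\le c_{j^*}$ contribute at most $1$ in total. Summing over $j$, we obtain for every $u$
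$$\sum_k|p_k(u)|^2\le1+\frac{512}\kappa\sum_k(p_k(u)^\top\varphi(e_k))^2+4\sum_jc_j^2M_j .$$

Put $u=\mathbf h'(X)$, so that $p_k(u)^\top\varphi(e_k)=m'_k-m_k$, and take expectations. By (11), $\sum_j4^{-j}\,\mathbb EM_j\le C\kappa^{-1}s\log(L/\kappa)$. This proves (3), and (4) follows from (5).

*Lower bound.* Let $\beta=\lfloor\log_2(L/2)\rfloor\ge1$ and $k_0=\min(J,s\beta)$. Let $X$ consist of independent uniform signs $(\zeta_k)_{k<k_0}$ and $(W_k)_{k\le K}$. Set $e_k=\frac12+\frac14W_k$. The observed outcome is $\zeta_k/8$ in task $k<k_0$, and $0$ in the other tasks.

One coordinate in $[0,1]$ can store $\beta$ signs on a grid of spacing $2^{-\beta}\ge2/L$. Consider two candidates, both with zero heads for $k\ge k_0$.

- The first stores the signs $\zeta_k$ and has heads $(\zeta_k/8,\,0)$.
- The second stores the products $\zeta_kW_k$ and has heads $\zeta_kW_k\,(-\frac14,\frac12)$.

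Both are exact, since $\zeta_kW_k(-\frac14+\frac12e_k)=\zeta_k/8$. Each head depends on one coordinate, and linear interpolation between grid points makes it admissible. By Section 2, both candidates are possible truths with the same observed law.

In each of them, $(W_k)$ is independent of the representation. The matrix $\mathbb E\varphi\varphi^\top$ has determinant $1/16$ and trace $21/16$, so its smallest eigenvalue is at least $1/21$. Assumption 6 therefore holds with $q=J$ and $\kappa=1/42$.

The two CATEs differ by $\frac12$ in absolute value, everywhere, in each of $k_0$ tasks. Any estimator thus has average squared error at least $k_0/(16J)$ under one of the two truths. ∎

**Proof of Corollary 1**

Put $\Psi=K^{-1/2}(f_k\circ\mathbf h)_{k=1}^K$. By (3) and (5), applied to the historical tasks,
$$\mathbb E\|\hat\Psi-\Psi\|^2\le C(R_n+1/K).$$
By the diversity condition, Kirszbraun's extension theorem and projection onto the unit ball, $f_0\circ\mathbf h=\psi_0\circ\Psi$ for a globally $\Lambda$-Lipschitz map $\psi_0$ into the unit ball.

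Each function $\psi\circ\hat\Psi$ is a bounded $\Lambda L$-Lipschitz function of $\hat{\mathbf h}\in[0,1]^s$. The standard entropy bound for Lipschitz classes therefore gives an $\varepsilon$-net of log-size at most $C\varepsilon^{-s}$. Condition on the history and on $\hat e_0$, and apply Lemma 1:
$$\mathbb E\|(\hat\psi\circ\hat\Psi)^\top\varphi(\hat e_0)-m_0\|^2\le C\Big(\varepsilon^2+\frac{\varepsilon^{-s}}{n_0}+\mathbb E\|\hat\Psi-\Psi\|^2+\mathbb E\|\hat e_0-e_0\|^2\Big).$$

Replacing $\hat\Psi$ by $\Psi$ and $\hat e_0$ by $e_0$ on the left changes only the constant. Since $\Psi$ is a function of $\mathbf h$, the condition on $e_0$ gives
$$\kappa\|\hat\psi\circ\Psi-f_0\circ\mathbf h\|^2\le\|(\hat\psi\circ\Psi)^\top\varphi(e_0)-m_0\|^2 .$$
Finally, $\|\hat\psi\circ\hat\Psi-\hat\psi\circ\Psi\|\le\Lambda\|\hat\Psi-\Psi\|$. Taking $\varepsilon=n_0^{-1/(2+s)}$ completes the proof. ∎

**Proof of Theorem 4**

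Condition on $\mathbf h(X)=z$. Take a net of radius $1/(L\sqrt J)$, with at most $(L\sqrt J)^s$ points. For a net point $w$, the variables
$$\xi_k(w)=\tfrac12\operatorname{dist}^2(\mu_k'(w),B_k(X))\in[0,1]$$
are independent, with means $\frac12\Delta_k(\mu'_k(w),z)$. Since $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$ for $\xi\in[0,1]$,
$$\mathbb E\max_w\sum_k\Big(\tfrac14\Delta_k(\mu'_k(w),z)-\xi_k(w)\Big)\le s\log(L\sqrt J).$$

Let $w$ be the net point nearest to $\mathbf h'(X)$. Then $|\mu'_k(w)-\mu'_k\circ\mathbf h'(X)|^2\le1/J$ for every $k$. Hence $\sum_k\xi_k(w)\le1$, and
$$\Delta_k(\mu'_k\circ\mathbf h'(X),z)\le2\Delta_k(\mu'_k(w),z)+2/J .$$
The first claim follows.

For the second, the true pair $(\mu_0^{(k)}(z),\mu_1^{(k)}(z))$ lies in $B_k(X)$ almost surely. For each $l$, the corresponding side of the box has length at most $\varepsilon$ with conditional probability at least $\pi$. So every pair $\mu=(\mu_0,\mu_1)$ satisfies
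$$\Delta_k(\mu,z)\ge\pi\big(|\mu_l-\mu_l^{(k)}(z)|-\varepsilon\big)_+^2,\qquad l=0,1 .$$
Combining this with the first claim gives the stated bound. ∎
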